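# Best Arm Identification on a Barren Plateau: The Exact Learning Curve and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a variational quantum algorithm from single shots is a best arm identification problem, and it has been proposed that global exploration could mitigate barren plateaus. We determine how much any optimizer can achieve when the plateau is caused by an unknown Haar-random block on $n$ qubits. The optimizer may have unlimited quantum memory, make arbitrary measurements and choose parameters in superposition. After $\alpha 4^n$ circuit runs, the attainable fraction of the optimal reward tends to $(1-\sqrt{1-4\alpha})/2$ for $\alpha<1/4$ and to $1$ for $\alpha>1/4$. It therefore jumps from $1/2$ to $1$ at $4^{n-1}$ runs. The same curve holds for global fidelity costs and for extensive local Hamiltonians, although their loss variances differ exponentially. The lower bound follows from a structural theorem: after $N$ runs, the trained state lies in a Haar-random subspace of dimension about $2\sqrt N$. The matching algorithm exploits the Gross–Witten–Wadia transition. A classical bandit algorithm that reads one bit per shot is optimal to first order in $\alpha$.

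## 1 Introduction

A variational quantum algorithm (VQA) tunes the parameters of a circuit by running it and observing the output. Its best known obstacle is the *barren plateau*: if the circuit scrambles, the loss is exponentially concentrated around its mean [2].

Wanner, Jonasson, Carlsson and Dubhashi [1] proposed to treat each parameter setting as an arm of a continuous bandit, and each shot as a pull. Trainability then becomes a question about the sample complexity of the best possible learner. They studied this question for one parameter, and suggested that in many dimensions bandit methods may mitigate plateaus that cannot be avoided. This leaves a basic question: *how many runs does a barren plateau cost the best optimizer?*

We answer it, with the exact constant, for a trainable circuit followed by an unknown Haar-random unitary of dimension $d=2^n$. Counting information does not give the answer. A good arm is described by $O(d)$ bits, and one shot can reveal a constant amount of information about the circuit, so counting gives about $d$ runs. The true cost is $d^2/4$.

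Our main contributions are:

- We find the optimal learning curve, and hence the PAC sample complexity up to a factor $1+o(1)$ (Theorem 3.1).
- We show that $N$ runs are worth no more than a random subspace whose dimension is governed by the longest increasing subsequence of a random permutation of $N$ (Theorem 4.1). This holds in every dimension and for every observable.
- We show that a warm start does not lower the threshold (Corollary 4.4).
- We give a quantum algorithm that attains the curve, and a classical one-bit algorithm that attains $\alpha/(1+\alpha)$ (Theorems 5.2 and 5.3).

## 2 Related Work

**Lower bounds on barren plateaus.** Haar-random blocks are the original model of a plateau [2]. Arrasmith et al. [3] showed that comparing loss values there takes exponentially many shots. Aghaei Saem et al. [4] excluded polynomial shot budgets under any post-processing, for measurements with polynomially many outcomes. A speed limit of order $\mathrm{Var}^{-1/2}$ is known for a form of coherent training [5]. To our knowledge, no earlier result gives even the correct exponential rate for arbitrary learners and measurements.

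**Quantum and quadratic bandits.** Quantum bandits were introduced in [6]. With noisy scalar feedback, a $d^2$ rate is known for bandit phase retrieval and related problems [7, 8]. Those lower bounds do not cover a learner that holds the output state. The design of our Algorithm 2 follows these works and two-step wavefront shaping [9].

**Queries to an unknown unitary.** Learning a whole unitary [10] or inverting it on an unknown input [11] takes $\Theta(d^2)$ queries. A learner needs only one good input, so these lower bounds do not apply. The forward-only search bound of Tang and Wright [12] is at most of order $d$.

Tracking an algorithm by Young diagrams is the idea of the tableau-recording oracle of Grinko and Yoshida (see [14]), and it underlies the bounds in [11, 13]. Our final measurement is that of covariant estimation [15], and Plancherel-weighted probes appear in [16].

**Random partitions.** We use Kerov's description of Plancherel growth [17]. Lemma A.2 is an upward analogue of a monotonicity theorem of Bufetov and Gorin [19]. The link between increasing subsequences and the Gross–Witten–Wadia model [20] was developed by Johansson [22].

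## 3 Preliminaries

### 3.1 A barren plateau as a continuous bandit

A trainable circuit prepares a unit vector $x\in\mathbb C^d$, which we call the *arm*. It is followed by a fixed, unknown, Haar-random $W\in U(d)$. For a known observable $O$, the expected reward is
$$\mu(x)=\langle Wx|O|Wx\rangle .$$
Let
$$\bar O=\tfrac1d\operatorname{Tr}O,\qquad O_0=O-\bar O I,\qquad \Delta=\lambda_{\max}(O_0),\qquad \sigma^2=\tfrac1d\operatorname{Tr}O_0^2 .$$
For each arm, $\mu(x)$ has mean $\bar O$ and variance $\sigma^2/(d+1)$. The *score* $s(x)=(\mu(x)-\bar O)/\Delta$ is $0$ at the plateau value and $1$ at the optimum.

We call a sequence of observables *concentrated* if $\sigma=o(\Delta)$ as $d\to\infty$. Examples are the projector onto a target state, the local cost used in [1], and any sum of $O(n)$ distinct Pauli terms with bounded coefficients and $\Delta=\Omega(n)$.

### 3.2 Problem statement

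A *learner* is a quantum algorithm that accesses $W$ only through *runs*. A run is an isometry
$$|j\rangle|\phi\rangle\longmapsto|j\rangle|\phi\rangle\otimes Wx_j . \tag{1}$$
Here $|j\rangle$ ranges over an orthonormal basis of a parameter register, the arms $x_j$ are chosen by the learner, and $|\phi\rangle$ is its memory. Any operation independent of $W$ is allowed between runs. After $N$ runs the learner measures and recommends an arm $\hat x$. We call $u=W\hat x$ the *trained state*.

This covers every shot-based optimizer, as well as joint measurements on stored outputs. The learner cannot run the circuit backwards or insert its own registers in the middle of it.

Let $\tau^\epsilon_\delta$ be the least $N$ for which some learner has $\Pr(s(\hat x)<1-\epsilon)\le\delta$. Requiring this for every $W$ gives the same number, because a learner can apply one random unitary to all its arms. Define
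$$\varphi(\alpha)=\begin{cases}\frac12\left(1-\sqrt{1-4\alpha}\right),&0<\alpha<1/4,\\ 1,&\alpha>1/4.\end{cases}$$

**Theorem 3.1.** *Let $O$ be concentrated, let $N/d^2\to\alpha\in(0,\infty)\setminus\{1/4\}$, and let $\gamma>0$.*

*(a) Every learner has $\Pr(s(\hat x)>\varphi(\alpha)+\gamma)\to0$.*

*(b) Some learner has $\Pr(s(\hat x)<\varphi(\alpha)-\gamma)\to0$.*

*Consequently, for fixed $\epsilon,\delta\in(0,1)$,*
$$\frac{\tau^\epsilon_\delta}{4^n}\longrightarrow\begin{cases}1/4,&\epsilon\le1/2,\\ \epsilon(1-\epsilon),&\epsilon\ge1/2.\end{cases}$$

The last statement follows from (a) and (b), since $\varphi(1-\varphi)=\alpha$ below the threshold. Our lower bounds hold for every trainable circuit. Our algorithms need one that can prepare every state.

**Notation.** We identify a subspace with its orthogonal projector. The symbols $o_P$ and $O_P$ denote convergence to zero and boundedness in probability.

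## 4 Lower bound

We first describe which trained states are possible, and then derive the exact bound. The proofs are in Appendix A.

### 4.1 The random subspace bound

Let $\mathrm{LIS}_N$ be the length of the longest increasing subsequence of a uniform permutation of $N$ elements. It equals $(2+o_P(1))\sqrt N$ [18].

**Theorem 4.1.** *For every learner with $N$ runs and every $1\le k<d$, the trained state can be coupled with a Haar-random $k$-dimensional subspace $Q$ so that*
$$\Pr(u\in Q)\ge\Pr(\mathrm{LIS}_N<k).$$

The arms played may span all of $\mathbb C^d$, so $Q$ is not the span of the observed outputs. It arises as follows. The learner's state is a polynomial in $W$, whose components are indexed by Young diagrams. Each run adds one box. The diagram gains rows no faster than under Plancherel growth, and on diagrams with at most $k$ rows there is a conserved quantity for each $Q$.

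**Corollary 4.2.** *Let $O$ be arbitrary and let $k$ be a positive integer with $4\sqrt N\le k<d$. With probability at least $1-2^{1-k}$,*
$$|\mu(\hat x)-\bar O|\le10\,\sigma\sqrt{k/d}+24\,\|O_0\|\,k/d .$$

So for every observable, leaving the plateau by a fixed fraction of $\|O_0\|$ takes $\Omega(4^n)$ runs.

### 4.2 Exact lower bound

**Theorem 4.3.** *Let $N/d^2\to\alpha\in(0,1/4)$ and let $P$ be a deterministic projector of rank $o(d)$. Every learner satisfies $\|Pu\|^2\le\varphi(\alpha)+o_P(1)$.*

This implies Theorem 3.1(a). The inverse variance of the score is about $n2^n$ for the local cost of [1], and about $4^n$ for a fidelity cost. Both have the same sample complexity, so the variance does not determine the cost of training.

**Corollary 4.4 (warm start).** *Fix unit vectors $x_0,u_0,v$ known to the learner, and let $W$ be Haar-random subject to $Wx_0=u_0$. Put $F_0=|\langle v|u_0\rangle|^2$. If $N/d^2\to\alpha\in(0,1/4)$, then*
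$$|\langle v|u\rangle|^2\le F_0+(1-F_0)\varphi(\alpha)+o_P(1).$$

Halving a constant initial infidelity therefore still takes $(1-o(1))4^{n-1}$ runs.

## 5 Algorithm

We give one algorithm that meets the lower bound and one that needs no quantum processing. The proofs are in Appendix B.

### 5.1 Algorithm outline

Almost all runs are spent on a rough estimate of $W$.

**Theorem 5.1.** *For all $N$ and $d$, some learner with $N$ runs outputs $\hat W\in U(d)$ such that, for every $W$, the error $U=W\hat W^\dagger$ has density proportional to $|\operatorname{Tr}U|^{2N}$ with respect to Haar measure.*

We then solve $Wx=v$ by the Krylov method GMRES [23], with preconditioner $\hat W^\dagger$. Each product with $W$ is obtained by state tomography and costs only $o(d^2)$ runs.

For tomography on $M$ copies of a state in $\mathbb C^D$ we use the *covariant measurement* $\binom{M+D-1}{M}|z\rangle\langle z|^{\otimes M}dz$. Its expected fidelity is $(M+1)/(M+D)$ [25].

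> **Algorithm 1: Estimate and Solve**
>
> **Input:** target unit vector $v$, budget $N$, depth $m$. Set $M=\lceil d^{3/2}\rceil$ and $z_0=v$.
>
> 1. Obtain $\hat W$ from Theorem 5.1 with $N-mM$ runs.
> 2. For $j=1,\dots,m$:
>    - Set $x_j=\hat W^\dagger z_{j-1}$.
>    - Apply the covariant measurement to $M$ copies of $(|0\rangle We_1+|1\rangle Wx_j)/\sqrt2$.
>    - Write the outcome as $(|0\rangle y_j+|1\rangle z_j)/\sqrt2$, with its phase chosen so that $\langle y_1|y_j\rangle\ge0$. Normalize $z_j$.
> 3. Find $c\in\mathbb C^m$ minimizing $\|v-\sum_{j=1}^m c_jz_j\|$.
>
> **Output:** $\hat x\propto\sum_jc_jx_j$.

**Theorem 5.2.** *Let $N/d^2\to\alpha\in(0,\infty)\setminus\{1/4\}$. For fixed $m\ge1$, Algorithm 1 satisfies $|\langle v|u\rangle|^2=\varphi_m(\alpha)+o_P(1)$, where $\varphi_m(\alpha)\uparrow\varphi(\alpha)$ as $m\to\infty$.*

The jump has a spectral explanation. For $\alpha<1/4$, the eigenvalues of $U$ fill the unit circle, and no polynomial in $U$ of bounded degree approximates $U^{-1}$. For $\alpha>1/4$, their limiting density vanishes on an arc, and such polynomials exist.

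### 5.2 A one-bit bandit algorithm

> **Algorithm 2: Perturb and Average**
>
> $\mathrm{Round}(x,\beta,K)$: Draw independent uniform unit vectors $\xi_1,\dots,\xi_K$ and put $y_t=\beta x+\xi_t$. Play $y_t/\|y_t\|$ once and measure $O$. Set $Y_t=1$ if the outcome is the top eigenvalue, and $Y_t=0$ otherwise. Return the normalization of $\sum_tY_t\|y_t\|^2\xi_t$, or $x$ if this sum is zero.
>
> **Input:** budget $N$ and $\eta\in(0,1)$. Draw $x_0$ uniformly and set $x_1=\mathrm{Round}(x_0,1,\lfloor\eta N\rfloor)$.
>
> **Output:** $\hat x=\mathrm{Round}(x_1,\eta,N-\lfloor\eta N\rfloor)$.

**Theorem 5.3.** *If $O$ is concentrated and $N/d^2\to\alpha\in(0,\infty)$, then Algorithm 2 satisfies*
$$\liminf\mathbb E\,s(\hat x)\ge\Big(1+\frac{(1+\eta)^2}{(1-\eta)\alpha}\Big)^{-1}.$$

As $\eta\to0$ this tends to $\alpha/(1+\alpha)$, while $\varphi(\alpha)=\alpha+O(\alpha^2)$. So for small $\alpha$, no learner improves on this classical algorithm even by a constant factor.

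**Computational complexity.** Algorithm 2 uses $O(d)$ arithmetic operations per shot. Algorithm 1 needs a large quantum memory, and we make no claim about its gate count.

## 6 Conclusion and Outlook

Behind a Haar-random block, a barren plateau costs $(1+o(1))4^{n-1}$ runs. No exploration rule or measurement lowers this cost, which rules out the mitigation suggested in [1] for this model. Two parts of the picture in [1] are supported. The leading cost is the same for every fixed accuracy $\epsilon\le1/2$, and a single-shot bandit method is optimal at small $\alpha$.

Three questions remain open. The first is the exact curve for learners without quantum memory, which lies between $\alpha/(1+\alpha)$ and $\varphi(\alpha)$. The second is the curve for observables that are not concentrated, such as a single Pauli operator, where our results give only the order $\Theta(4^n)$. The third is what happens when $W$ is a circuit of polynomial size, which our lower bound does not cover.

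## References

[1] M. Wanner, J. Jonasson, E. Carlsson, D. Dubhashi. Variational quantum optimization with continuous bandits. arXiv:2502.04021.

[2] J. McClean et al. Barren plateaus in quantum neural network training landscapes. *Nat. Commun.* 9, 4812 (2018).

[3] A. Arrasmith et al. Effect of barren plateaus on gradient-free optimization. *Quantum* 5, 558 (2021).

[4] R. Aghaei Saem, B. Tafreshi, Z. Holmes, S. Thanasilp. Pitfalls when tackling the exponential concentration of parameterized quantum models. arXiv:2507.22054.

[5] Speed limits for coherent quantum learning. arXiv:2612.15679.

[6] J. Lumbreras, E. Haapasalo, M. Tomamichel. Multi-armed quantum bandits. *Quantum* 6, 749 (2022).

[7] T. Lattimore, B. Hao. Bandit phase retrieval. arXiv:2106.01660.

[8] B. Huang et al. Optimal gradient-based algorithms for non-concave bandit optimization. arXiv:2107.04518.

[9] H. Yılmaz, W. Vos, A. Mosk. Optimal control of light propagation through multiple-scattering media in the presence of noise. arXiv:1306.4181.

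[10] J. Haah, R. Kothari, R. O'Donnell, E. Tang. Query-optimal estimation of unitary channels in diamond distance. arXiv:2302.14066.

[11] K. Chen, N. Yu, Z. Zhang. Approximation does not help in quantum unitary time-reversal. arXiv:2507.05736.

[12] E. Tang, J. Wright. Amplitude amplification and estimation require inverses. arXiv:2507.23787.

[13] Transposing an unknown unitary takes $\Theta(d\log d)$ queries. arXiv:2612.48615.

[14] B. Foxman, A. Lombardi, F. Ma, B. Nehoran, J. Wright. Quantum lazy sampling and path recording for any group. arXiv:2606.30281.

[15] G. Chiribella, G. M. D'Ariano, M. Sacchi. Optimal estimation of group transformations using entanglement. *Phys. Rev. A* 72, 042338 (2005).

[16] E. He, Z. Li, N. Scully, S. Zhou, Y. Yang. Optimal classical shadow estimation of unitary channels at Heisenberg limit. arXiv:2606.13638.

[17] S. Kerov. Transition probabilities for continual Young diagrams and the Markov moment problem. *Funct. Anal. Appl.* 27, 104 (1993).

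[18] A. Vershik, S. Kerov, *Soviet Math. Dokl.* 18, 527 (1977); B. Logan, L. Shepp, *Adv. Math.* 26, 206 (1977).

[19] A. Bufetov, V. Gorin. Stochastic monotonicity in Young graph and Thoma theorem. *IMRN* (2015).

[20] D. Gross, E. Witten, *Phys. Rev. D* 21, 446 (1980); S. Wadia, *Phys. Lett. B* 93, 403 (1980).

[21] F. Hiai, D. Petz. A large deviation theorem for the empirical eigenvalue distribution of random unitary matrices. *Ann. Inst. H. Poincaré Probab. Statist.* 36, 71 (2000).

[22] K. Johansson. The longest increasing subsequence in a random permutation and a unitary random matrix model. *Math. Res. Lett.* 5, 63 (1998).

[23] Y. Saad, M. Schultz. GMRES. *SIAM J. Sci. Stat. Comput.* 7, 856 (1986).

[24] N. Vilenkin, A. Klimyk. *Representation of Lie Groups and Special Functions*, Vol. 3, Ch. 18. Kluwer (1992).

[25] M. Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. *J. Phys. A* 31, 4633 (1998).

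[26] B. Simon. *Orthogonal Polynomials on the Unit Circle*, Part 1, Ch. 2. AMS (2005).

## Appendix A: Proofs of Section 4

### A.1 Young diagrams and learners

A Young diagram $\lambda$ has $\ell(\lambda)$ rows and $\dim\lambda$ standard tableaux. The content $c(\square)$ of a box is its column minus its row. The contents $a_i$ of the addable boxes and $b_j$ of the removable boxes interlace:
$$a_1>b_1>a_2>\dots>b_r>a_{r+1}.$$
We write $\lambda+a_i$ for the enlarged diagram. *Plancherel growth* adds $a_i$ with probability $p^0_i$, where
$$\sum_i\frac{p_i^0}{z-a_i}=\frac{\prod_j(z-b_j)}{\prod_i(z-a_i)}=\frac1z\prod_{\square\in\lambda}\Big(1-\frac1{(z-c(\square))^2}\Big)^{-1}. \tag{2}$$
Its transition operator is $Th(\lambda)=\sum_ip^0_i\,h(\lambda+a_i)$.

We use the following facts [17, 18]. After $N$ steps from the empty diagram, the law is $\mathrm{Pl}_N(\lambda)=(\dim\lambda)^2/N!$. Under this law $\ell(\lambda)$ is distributed as $\mathrm{LIS}_N$. Moreover, $\sum_ip^0_i\delta_{a_i/\sqrt N}$ converges weakly in probability to the semicircle law on $[-2,2]$.

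For $\ell(\lambda)\le d$, let $(\pi_\lambda,V_\lambda)$ be the irreducible representation of $U(d)$, with dimension $d_\lambda$ and character $\chi_\lambda$. Give the polynomials in the entries of a matrix $Z$ the norm $\|f\|^2=\mathbb E|f(W)|^2$. They form the orthogonal sum of the spaces
$$\mathcal P_\lambda=\{Z\mapsto\operatorname{Tr}(A\pi_\lambda(Z))\}.$$
We write $f_\lambda$ for the components of $f$. Quadratic forms extend to vector-valued polynomials by summing over coordinates. They are then invariant under isometries that do not depend on $Z$.

On $\mathbb C^d$-valued polynomials, define $R_gF(Z)=gF(Zg)$. Under $R$, the space $\mathcal P_\lambda\otimes\mathbb C^d$ is a multiple of $V_\lambda\otimes\mathbb C^d=\bigoplus_iV_{\lambda+a_i}$. The map $F\mapsto ZF$ is an isometry, and $Z\,R_gF(Z)=(Zg)F(Zg)$. So this map sends the $\nu$-isotypic part for $R$ into $\mathcal P_\nu\otimes\mathbb C^d$.

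Purify the learner and defer its measurements. Its state after $t$ runs is a vector-valued polynomial $\Psi_t$, homogeneous of degree $t$. By (1), a run replaces each coordinate $f$ by the vector $f(Z)Zx$, for a unit vector $x$ that depends on the coordinate. For continuous registers, sums over coordinates become integrals.

### A.2 How fast the diagram can grow

For a density matrix $\rho$ on $V_\lambda$ and a unit vector $x$, let $p_i$ be the weight of $\rho\otimes xx^\dagger$ in $V_{\lambda+a_i}$. It is zero if $\lambda+a_i$ has $d+1$ rows. Call the vectors $p$ that arise this way *feasible*. By symmetry, we may always take $x=e_d$.

**Lemma A.1.** *Let $h_1\ge\dots\ge h_{r+1}\ge0$.*

*(a) Every feasible $p$ satisfies $\sum p_ih_i\ge\sum p_i^0h_i$.*

*(b) Suppose $h_1>0$, and $h_{r+1}=0$ if $\ell(\lambda)=d$. Then $p_i\propto p_i^0h_i$ is feasible.*

*Proof.* Restricted to $U(d-1)$, the space $V_\lambda$ is the multiplicity-free sum of the $V_\kappa$ with $\lambda_j\ge\kappa_j\ge\lambda_{j+1}$. Each weight $p_i$ is the expectation in $\rho$ of a $U(d-1)$-invariant operator, which is a scalar on each $V_\kappa$. By the classical Clebsch–Gordan formula [24], the scalar for adding a box in row $i$ is the residue at $z=\lambda_i-i+1$ of
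$$\prod_{j=1}^{d-1}(z-\kappa_j+j)\Big/\prod_{j=1}^d(z-\lambda_j+j-1).$$
Cancel the common factors, which come from rows with $\lambda_j=\lambda_{j+1}$. The feasible set is then the convex hull of the probability vectors $p(y)$ given by
$$\sum_i\frac{p_i(y)}{z-a_i}=\frac{\prod_{j}(z-y_j)}{\prod_{i}(z-a_i)},\qquad y_j\in[a_{j+1},b_j],$$
with the constraint $y_r=a_{r+1}$ when $\ell(\lambda)=d$. Real and integer $y_j$ give the same hull, because $p(y)$ is affine in each $y_j$.

(a) Start from $p(b)=p^0$ and lower one coordinate at a time from $b_j$ to $y_j$. This multiplies $p_i$ by $(a_i-y_j)/(a_i-b_j)$, which is at least $1$ for $i\le j$ and lies in $[0,1]$ for $i>j$. Mass thus moves only to smaller indices.

(b) By (2), $\sum_ip_i^0/(a_i-b_j)=0$. Hence
$$\sum_i\frac{p_i^0h_i}{a_i-b_j}=\sum_i\frac{p_i^0(h_i-h_j)}{a_i-b_j}\ge0 .$$
The monic degree-$r$ polynomial $S(z)=\sum_ip_i\prod_{l\ne i}(z-a_l)$ therefore has $(-1)^jS(b_j)\le0$. Also $(-1)^jS(a_{j+1})\ge0$. So $S$ has a root $y_j$ in each of the $r$ disjoint intervals $[a_{j+1},b_j]$, and $p=p(y)$. If $p_{r+1}=0$, we can take $y_r=a_{r+1}$. ∎

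For diagrams of equal size, $\lambda$ *dominates* $\tilde\lambda$ if $\lambda_1+\dots+\lambda_j\ge\tilde\lambda_1+\dots+\tilde\lambda_j$ for all $j$. This order is generated by moving single boxes to higher rows. Call a function *monotone* if it is nondecreasing in this order.

**Lemma A.2.** *If $h$ is monotone, so is $Th$.*

*Proof.* It suffices to compare diagrams $\lambda$ and $\tilde\lambda$ obtained from a common diagram $\kappa$ by adding a box in rows $s<t$ respectively. Let these boxes have contents $c>\tilde c$. Let $J$ and $\tilde J$ be the rows chosen by the next Plancherel step.

For $i<s$ or $i>t$, put $a=\kappa_i-i+1$. Taking residues in (2) gives
$$\Pr(J=i)\big(1-(a-c)^{-2}\big)=\Pr(\tilde J=i)\big(1-(a-\tilde c)^{-2}\big).$$
If $i<s$, then $a\ge c+2$, so $\Pr(J=i)\ge\Pr(\tilde J=i)$. If $i>t$, then $a\le\tilde c-1$, and the inequality is reversed. Thus $\Pr(J\le j)\ge\Pr(\tilde J\le j)$ whenever $j<s$ or $j\ge t$.

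Under the quantile coupling, $\tilde J\le j$ implies $J\le j$ for these $j$. For $s\le j<t$, the $j$-th partial sum of $\lambda$ already exceeds that of $\tilde\lambda$ by one. So dominance is preserved by the step. ∎

**Lemma A.3.** *If the indicator of a set $\mathcal G$ of diagrams is monotone, then $\sum_{\lambda\in\mathcal G}\|(\Psi_N)_\lambda\|^2\ge\mathrm{Pl}_N(\mathcal G)$.*

*Proof.* Write $\langle h\rangle_f=\sum_\lambda h(\lambda)\|f_\lambda\|^2$. By Section A.1, passing from $f$ to $fZx$ distributes each weight $\|f_\lambda\|^2$ according to a feasible vector. Lemma A.1(a) gives $\langle h\rangle_{fZx}\ge\langle Th\rangle_f$ for monotone $h\ge0$. By Lemma A.2, the quantity $\langle T^{N-t}1_{\mathcal G}\rangle_{\Psi_t}$ is therefore nondecreasing in $t$. Compare $t=N$ with $t=0$. ∎

### A.3 A conservation law

Fix $1\le k<d$. For a projector $Q$ of rank $k$, put $L_Qf(Z)=f(QZ)$. On $\mathcal P_\lambda$ this acts as $A\mapsto A\pi_\lambda(Q)$, so it is an orthogonal projection. The range $V_\lambda(Q)$ of $\pi_\lambda(Q)$ is the irreducible $U(Q)$-module of highest weight $\lambda$ if $\ell(\lambda)\le k$, and is zero otherwise.

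By Schur's lemma, $\mathbb E_Q\pi_\lambda(Q)=\theta_\lambda I$ with $\theta_\lambda=\dim V_\lambda(Q)/d_\lambda$. Define
$$m_Q(f)=\sum_{\ell(\lambda)\le k}\theta_\lambda^{-1}\|L_Qf_\lambda\|^2,\qquad\text{so that}\qquad\mathbb E_Q\,m_Q(f)=\sum_{\ell(\lambda)\le k}\|f_\lambda\|^2 .$$

**Lemma A.4.** *Every $\mathbb C^d$-valued polynomial $F$ satisfies $m_Q(ZF)\le m_Q(F)$. Hence $m_Q(\Psi_t)\le1$ for every learner, every $t$ and every $Q$.*

*Proof.* Write $F=\sum F_{\lambda\nu}$, where $F_{\lambda\nu}$ lies in the $\nu$-isotypic part of $\mathcal P_\lambda\otimes\mathbb C^d$ under $R$. The projection $L_Q$ commutes with $R$. Its range is the sum of blocks $V_\lambda(Q)^*\otimes V_\nu$, which are irreducible and pairwise inequivalent under $U(Q)\times U(d)$. Here $U(Q)$ acts by left translation and $U(d)$ acts by $R$.

We have $L_Q(ZF)=QZ\cdot L_QF$. The form $G\mapsto\mathbb E\|QWG(W)\|^2$ is invariant under both groups. By Schur's lemma,
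$$\|L_Q(ZF)\|^2=\sum_{\lambda,\nu}t_{\lambda\nu}\|L_QF_{\lambda\nu}\|^2 \tag{3}$$
for scalars $t_{\lambda\nu}$, which by symmetry do not depend on $Q$. Taking $F=F_{\lambda\nu}$ and averaging over $Q$ gives $\theta_\nu=t_{\lambda\nu}\theta_\lambda$.

Now apply (3) to $\sum_\lambda F_{\lambda\nu}$ for each $\nu$ separately. This yields
$$m_Q(ZF)=\sum_{\ell(\nu)\le k}\ \sum_{\lambda\subset\nu}\theta_\lambda^{-1}\|L_QF_{\lambda\nu}\|^2\le m_Q(F).$$
Finally, $m_Q(\Psi_0)=1$. ∎

For $\ell(\lambda)<d$, define
$$w(\lambda)=\prod_{\square\in\lambda}\Big(1-\frac1{(d+c(\square))^2}\Big).$$

**Lemma A.5.** *For $\ell(\lambda)\le k$, $f\in\mathcal P_\lambda$ and $y\in\mathbb C^d$,*
$$w(\lambda)\,\mathbb E_Q\big[\|(I-Q)y\|^2m_Q(f)\big]\le(1-k/d)\,\|y\|^2\|f\|^2 .$$

*Proof.* Consider the projector $\pi_\lambda(Q)\otimes\overline{(I-Q)}$ on $V_\lambda\otimes\overline{\mathbb C^d}$. Its range is irreducible under $U(Q)\times U(Q^\perp)$. For $Q=\operatorname{span}(e_1,\dots,e_k)$, this range contains the product of the two highest weight vectors, which has weight $\lambda^-=(\lambda_1,\dots,\lambda_{d-1},-1)$. So for every $Q$ the range lies in the summand $V_{\lambda^-}$.

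By Schur's lemma and a comparison of traces, the average over $Q$ is $(d-k)\theta_\lambda d_\lambda/d_{\lambda^-}$ times the projector onto that summand. Weyl's dimension formula gives
$$\frac{d_{\lambda^-}}{d_\lambda}=\prod_{i=1}^{d-1}\frac{\lambda_i+d-i+1}{\lambda_i+d-i}=d\,w(\lambda),$$
where the last step telescopes $w$ along each row. Compressing the second tensor factor to $\bar y$ gives
$$\mathbb E_Q\big[\|(I-Q)y\|^2\pi_\lambda(Q)\big]\le\frac{\theta_\lambda(1-k/d)}{w(\lambda)}\|y\|^2 I .$$
This is the claim. ∎

**Proposition A.6.** *Let $w_0\in[0,1]$, $\mathcal G=\{\lambda:\ell(\lambda)<k,\ w(\lambda)\ge w_0\}$ and $w_1=w_0\frac{d-k}{d-k+1}$. Give $u$ an independent uniform phase. There is a measure $\omega$ on pairs $(z,Q)$ with $z\in Q$ such that:*

*(i) its marginals are at most the law of $u$ and Haar measure, respectively;*

*(ii) its total mass is at least $\mathrm{Pl}_N(\mathcal G)$;*

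*(iii) for every continuous map $y$ from the unit sphere to $\mathbb C^d$,*
$$w_1\int\|(I-Q)y(z)\|^2d\omega\le(1-k/d)\int\|y(z)\|^2d\omega .$$

*Proof.* Extend the learner by running its recommended arm $M$ more times, giving the state $\Psi'$. Apply the covariant measurement to these $M$ outputs. The amplitude for outcome $z$ is
$$\Psi^z=\tbinom{M+d-1}{M}^{1/2}\,(I\otimes\langle z|^{\otimes M})\Psi' .$$
The outputs lie in the symmetric subspace, so $\Psi'\mapsto(\Psi^z)_z$ is an isometry independent of $Z$. Let $\Phi^z$ be the part of $\Psi^z$ on the diagrams in $\mathcal G'=\{\nu:\ell(\nu)\le k,\ w(\nu)\ge w_1\}$. Define
$$d\omega_M=m_Q(\Phi^z)\,dz\,dQ .$$

*Marginals.* The $Q$-marginal has density at most $m_Q(\Psi')\le1$, by Lemma A.4. The $z$-marginal has density $\|\Phi^z\|^2\le\|\Psi^z\|^2$. The latter is the density of the measurement outcome, whose law tends to that of $u$ as $M\to\infty$.

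*Mass.* The extension multiplies each coordinate by a multiple of $\langle z|Zx\rangle^M\in\mathcal P_{(M)}$. By Pieri's rule, this adds a horizontal strip to the diagram. For $\lambda\in\mathcal G$, such a strip adds at most one row, and its contents are distinct and at least $1-k$. So it multiplies $w$ by at least
$$\prod_{j\ge d-k+1}(1-j^{-2})=\frac{d-k}{d-k+1}.$$
The isometry $\Psi_N\mapsto\Psi'$ therefore sends the part on $\mathcal G$ into the part on $\mathcal G'$. Raising a box neither increases $\ell$ nor decreases $w$, so $1_{\mathcal G}$ is monotone. By Lemma A.3, $\omega_M$ has mass at least $\mathrm{Pl}_N(\mathcal G)$.

*Support.* Since $L_Q\langle z|Zx\rangle^M=\langle Qz|Zx\rangle^M$, we have
$$m_Q(\Phi^z)=\|Qz\|^{2M}\,m_Q\big(\Phi^{Qz/\|Qz\|}\big).$$
For uniform $z$, the variable $\|Qz\|^2$ is $\mathrm{Beta}(k,d-k)$ and independent of $Qz/\|Qz\|$. Under $\omega_M$ it is thus $\mathrm{Beta}(M+k,d-k)$, and
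$$\int\|(I-Q)z\|^2d\omega_M\le\frac{d-k}{M+d}.$$

Finally, $\omega_M$ satisfies (iii) by Lemma A.5, applied to each component of $\Phi^z$. The space of pairs is compact. Any weak limit point of $\omega_M$ as $M\to\infty$ has all the stated properties. ∎

### A.4 Proofs of the lower bounds

**Proof of Theorem 4.1.** Take $w_0=0$ in Proposition A.6, so that $\omega$ has mass at least $\Pr(\mathrm{LIS}_N<k)$. Complete $\omega$ to a coupling by adding the normalized product of the two leftover marginals. ∎

**Proof of Corollary 4.2.** Write a uniform unit vector as $z=g/\|g\|$, with $g$ standard complex Gaussian. Then $X=\langle z|O_0|z\rangle=\mathbb E[\langle g|O_0|g\rangle/d\mid z]$. For $|s|\,\|O_0\|\le d/2$, Jensen's inequality gives
$$\mathbb E\exp(sX)\le\det(I-sO_0/d)^{-1}\le\exp(s^2\sigma^2/d).$$
By Chernoff's bound, $|X|\le2\sigma\sqrt{t/d}+2\|O_0\|t/d$ except with probability $2\exp(-t)$.

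The unit sphere of $\mathbb C^k$ has a $1/4$-net of size at most $81^k$. The norm of a Hermitian form is at most twice its largest absolute value on this net. Taking $t=6k$, we get, except with probability $2^{-k}$,
$$\|QO_0Q\|\le10\,\sigma\sqrt{k/d}+24\,\|O_0\|\,k/d. \tag{4}$$
Also $\Pr(\mathrm{LIS}_N\ge k)\le\binom Nk/k!\le(\mathrm e^2N/k^2)^k\le2^{-k}$. Now apply Theorem 4.1. ∎

**Proof of Theorem 4.3.** Fix $\beta\in(2\sqrt\alpha,1)$ and put $k=\lfloor\beta d\rfloor$. Under $\mathrm{Pl}_N$ we have $\ell(\lambda)<k$ with probability tending to one, and then every $a_i/d$ exceeds $-\beta$. Equation (2) at $z=-d$ and the semicircle law give
$$\frac1{w(\lambda)}=\sum_i\frac{p_i^0}{1+a_i/d}\longrightarrow\int_{-2}^2\frac{\sqrt{4-t^2}}{2\pi(1+\sqrt\alpha\,t)}\,dt=\frac1{1-\varphi(\alpha)}$$
in probability. Take $w_0=1-\varphi(\alpha)-\gamma$ for a small $\gamma>0$. In Proposition A.6, the measure $\omega$ then has mass $1-o(1)$, and $w_1\to w_0$.

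Enlarging $P$, we may assume that its rank tends to infinity. Put $\varepsilon_Q=\|P(Q-\tfrac kdI)P\|\le1$. Its law is unchanged if $Q$ is fixed and $P$ is random, so (4) shows that $\mathbb E\,\varepsilon_Q\to0$.

Let $F=\|Pz\|^2$ and $\psi=(F-1+w_1)_+$. Apply (iii) with $y(z)=\sqrt\psi\,(I-zz^\dagger)Pz$. We have $\|y\|^2=\psi F(1-F)$. Since $z\in Q$,
$$\|(I-Q)y\|^2=\psi\,\|(I-Q)Pz\|^2\ge\psi F\,(1-k/d-\varepsilon_Q).$$
Rearranging (iii) and using (i) gives
$$(1-k/d)\int F\,(F-1+w_1)_+^2\,d\omega\le\mathbb E\,\varepsilon_Q\to0 .$$
Hence $\omega(F>\varphi(\alpha)+2\gamma)\to0$. By (i) and (ii), the same holds under the law of $u$. ∎

**Proof of Theorem 3.1(a).** Only $\alpha<1/4$ needs proof. Let $P$ project onto the eigenvectors of $O_0$ with eigenvalue above $\gamma\Delta/2$. Its rank is at most $4d\sigma^2/(\gamma\Delta)^2=o(d)$, and $s(\hat x)\le\|Pu\|^2+\gamma/2$. Apply Theorem 4.3. ∎

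**Proof of Corollary 4.4.** The restriction $W':x_0^\perp\to u_0^\perp$ is Haar-random in dimension $d-1$. View the learner's state as a polynomial in $W'$. For an arm $x=bx_0+b'x'$, with $x'\perp x_0$ a unit vector, a run replaces a coordinate $f$ by $(bf,\ b'fZx')$. Every quadratic form thus becomes a convex combination of its values on $f$ and on $fZx'$. So Lemma A.4 still gives $m_Q\le1$.

The set $\mathcal G$ of Proposition A.6 is closed under removing boxes, so $T^{s}1_{\mathcal G}\ge T^{s+1}1_{\mathcal G}$. The proof of Lemma A.3 therefore also survives. Consequently Theorem 4.3 holds for $u'=W'\hat x'$.

Write $v=\langle u_0|v\rangle u_0+\sqrt{1-F_0}\,v'$ with $v'\perp u_0$ a unit vector. By Cauchy–Schwarz, $|\langle v|u\rangle|^2\le F_0+(1-F_0)|\langle v'|u'\rangle|^2$. Take $P=v'v'^\dagger$. ∎

## Appendix B: Proofs of Section 5

**Proof of Theorem 5.1.** Condition Plancherel growth on having at most $d$ rows at time $N$. At time $t$, the conditioned chain moves from $\lambda$ to $\lambda+a_i$ with probability
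$$p_i\propto p_i^0\cdot\big(T^{N-t-1}1_{\ell\le d}\big)(\lambda+a_i).$$
By Lemmas A.2 and A.1(b), this vector is feasible. Let $\rho_\lambda$ be a density matrix that realizes it with $x=e_d$. Let $q_t$ be the law of the chain at time $t$.

We show by induction that $t$ runs suffice to prepare
$$\Xi_t(W)=\bigoplus_\lambda\sqrt{q_t(\lambda)/d_\lambda}\;\pi_\lambda(W),$$
where matrices carry the Hilbert–Schmidt inner product. The case $t=0$ is trivial.

By Schur's lemma, the map $X\mapsto\big(g\mapsto\sqrt{d_\lambda}\,X\pi_\lambda(g)\rho_\lambda^{1/2}\big)$ is an isometry into the square-integrable matrix functions on $U(d)$. Apply it to each summand. Then make one run, with $g$ as the parameter register and $ge_d$ as the arm. The new state is
$$g\longmapsto\bigoplus_\lambda\sqrt{q_t(\lambda)}\;\pi_\lambda(Wg)\rho_\lambda^{1/2}\otimes Wge_d .$$
The inner product of these states for $\tilde W$ and $W$ is, with $A=\tilde W^\dagger W$,
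$$\sum_\lambda q_t(\lambda)\int\operatorname{Tr}\Big[(\rho_\lambda\otimes e_de_d^\dagger)\big(\pi_\lambda(g^\dagger Ag)\otimes g^\dagger Ag\big)\Big]dg=\sum_\nu q_{t+1}(\nu)\frac{\chi_\nu(A)}{d_\nu}.$$
Here we used that the average over $g$ acts on $V_\nu$ as the scalar $\chi_\nu(A)/d_\nu$. The right side equals $\langle\Xi_{t+1}(\tilde W)|\Xi_{t+1}(W)\rangle$. Two families of vectors with equal inner products are related by a single isometry between their spans. This isometry does not depend on $W$, so the learner can apply it, which completes the induction.

By Schur orthogonality, the vectors $\bigoplus_\lambda\sqrt{d_\lambda}\,\pi_\lambda(\hat W)$ define a measurement with outcomes $\hat W\in U(d)$. Since $q_N(\lambda)\propto(\dim\lambda)^2$, the amplitude of $\hat W$ in $\Xi_N(W)$ is proportional to
$$\sum_{|\lambda|=N,\ \ell(\lambda)\le d}\dim\lambda\cdot\chi_\lambda(\hat W^\dagger W)=(\operatorname{Tr}W\hat W^\dagger)^N,$$
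by Schur–Weyl duality. ∎

For a probability measure $\varrho$ on the unit circle, put
$$\mathcal I(\varrho)=-\iint\log|\zeta-\zeta'|\,d\varrho\,d\varrho,\qquad b(\varrho)=\int\zeta\,d\varrho .$$
We use three published results.

1. The empirical eigenvalue measure of a Haar unitary satisfies a large deviation principle with speed $d^2$ and good rate function $\mathcal I$ [21].
2. For $g>0$, the functional $\mathcal I-g\operatorname{Re}b$ has a unique minimizer $\varrho_g$ [20, 21]. For $g\le1$, it has density $1+g\cos\vartheta$ with respect to $d\vartheta/2\pi$, and $b(\varrho_g)=g/2$. For $g>1$, it has a density supported on the arc $\sin^2(\vartheta/2)\le1/g$, and $b(\varrho_g)=1-1/(2g)$.
3. Szegő's theorem [26]: if $\varrho$ has density $f$ with respect to $d\vartheta/2\pi$, then as $m\to\infty$,
$$E_m(\varrho):=\min_c\int\Big|1-\sum_{j=1}^mc_j\zeta^j\Big|^2d\varrho\ \downarrow\ \exp\int\log f\,\frac{d\vartheta}{2\pi}.$$

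**Lemma B.1.** *Let $U$ have density proportional to $|\operatorname{Tr}U|^{2N}$, with $N/d^2\to\alpha>0$. Put $g=2\sqrt\alpha$ if $\alpha\le1/4$, and $g=2\alpha+1/2$ otherwise. The empirical eigenvalue measure of $U$ converges in probability to the set of rotations of $\varrho_g$.*

*Proof.* Let $b_0=b(\varrho_g)$. The choice of $g$ ensures $gb_0=2\alpha$. By concavity of the logarithm,
$$\mathcal J(\varrho):=\mathcal I(\varrho)-2\alpha\log|b(\varrho)|\ \ge\ \mathcal I(\varrho)-g|b(\varrho)|+2\alpha-2\alpha\log b_0,$$
with equality when $|b(\varrho)|=b_0$. By fact 2, the minimizers of $\mathcal J$ are exactly the rotations of $\varrho_g$.

The law of $U$ is Haar measure tilted by $\exp(2N\log|b|)$. Let $A$ be a closed set of measures containing no minimizer. By fact 1 and Varadhan's lemma, $A$ has probability at most
$$\exp\big(-d^2(\inf_A\mathcal J-\min\mathcal J-o(1))\big).$$
To apply the lemma, truncate $\log|b|$ from below in the numerator, and restrict the normalizing integral to a neighbourhood of $\varrho_g$. By compactness and lower semicontinuity, $\inf_A\mathcal J>\min\mathcal J$. ∎

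**Proof of Theorem 5.2.** Step 2 uses $mM=o(d^2)$ runs, so Lemma B.1 applies to $U=W\hat W^\dagger$. Each measurement in step 2 has expected infidelity $O(d^{-1/2})$. The phase convention then gives $z_j=\zeta_0Wx_j+o_P(1)$, with one phase $\zeta_0$ common to all $j$. By induction, $z_j=(\zeta_0U)^jv+o_P(1)$.

The law of $U$ is invariant under conjugation, so $\langle v|U^j|v\rangle-\operatorname{Tr}U^j/d$ has mean square at most $1/d$. By Lemma B.1, the Gram matrix of $z_0,\dots,z_m$ is within $o_P(1)$ of that of $1,\zeta,\dots,\zeta^m$ under some rotation of $\varrho_g$. These limiting matrices are positive definite. Rotation changes neither their eigenvalues nor $E_m$.

Hence $c=O_P(1)$, and the projection $\sum_jc_jz_j$ of $v$ has squared norm $\varphi_m(\alpha)+o_P(1)$, where
$$\varphi_m(\alpha):=1-E_m(\varrho_g)\ge b_0^2>0 .$$
Since $\zeta_0W\sum_jc_jx_j=\sum_jc_jz_j+o_P(1)$, we obtain $|\langle v|u\rangle|^2=\varphi_m(\alpha)+o_P(1)$.

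For $\alpha>1/4$, the density of $\varrho_g$ vanishes on an arc, so $E_m\downarrow0$. For $\alpha<1/4$,
$$E_m\ \downarrow\ \exp\int\log\big(1+2\sqrt\alpha\cos\vartheta\big)\frac{d\vartheta}{2\pi}=\frac{1+\sqrt{1-4\alpha}}2=1-\varphi(\alpha).\qquad∎$$

**Proof of Theorem 3.1(b).** Let $v$ be a top eigenvector of $O$, and draw a Haar-random unitary $S$ fixing $v$. Run Algorithm 1 on $SW$, by applying $S$ to every output. Since $W$ is Haar-random, $S$ is independent of $(SW,\hat x)$. So the component of $u$ orthogonal to $v$ has a uniform direction $v'$.

With $F=|\langle v|u\rangle|^2$, we have
$$s(\hat x)=F+(1-F)\frac{\langle v'|O_0|v'\rangle}\Delta,\qquad\mathbb E\langle v'|O_0|v'\rangle^2\le\frac{d\sigma^2}{d-1}=o(\Delta^2).$$
Choose $m$ with $\varphi_m(\alpha)>\varphi(\alpha)-\gamma$ and apply Theorem 5.2. ∎

**Proof of Theorem 5.3.** Let $P$ be the top eigenprojector of $O$. Its rank is $r\le d\sigma^2/\Delta^2=o(d)$. Put $\Pi=W^\dagger PW$.

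Consider one round, conditionally on $W$ and $x$. Let $a=\|\Pi x\|$, $v=\Pi x/a$ and $X=(d/\beta)Y\|y\|^2\xi$. Let $\bar X$ be the mean of the $K$ samples of $X$. We have $\mathbb E[Y\|y\|^2\mid\xi]=\langle y|\Pi|y\rangle$ and $\|y\|\le1+\beta$. The moments of a uniform unit vector then give $\mathbb EX=\Pi x$ and
$$\mathbb E\|X\|^2\le\frac{d^2(1+\beta)^2}{\beta^2}\Big(\beta^2a^2+\frac rd\Big),\qquad\mathbb E|\langle v|X\rangle|^2\le\frac{d^2(1+\beta)^2}{\beta^2}\Big(\frac{\beta^2a^2}d+\frac{r+1}{d(d+1)}\Big).$$
Set
$$\kappa=\frac{d^2}K(1+\beta)^2\Big(1+\frac r{\beta^2a^2d}\Big).$$
It follows that
$$\mathbb E\langle v|\bar X\rangle=a,\qquad\mathbb E\|\bar X\|^2\le a^2(1+\kappa),\qquad\operatorname{Var}\langle v|\bar X\rangle\le2\kappa a^2/d. \tag{5}$$

In the first round $a^2$ is $\mathrm{Beta}(r,d-r)$, so $r/(a^2d)=O_P(1)$ and $\kappa=O_P(1)$. By (5),
$$\|\Pi x_1\|^{-2}\le\|\bar X\|^2/|\langle v|\bar X\rangle|^2=O_P(1).$$
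In the second round, therefore, $\kappa\to(1+\eta)^2/((1-\eta)\alpha)$ in probability. By (5) and Cauchy–Schwarz,
$$\mathbb E\big[\|\Pi\hat x\|^2\mid W,x_1\big]\ge\frac1{1+\kappa}.$$

Finally, $\hat x$ depends on $W$ only through $\Pi$. So $(I-P)u$ has a uniform direction in the range of $I-P$. As in the previous proof, it contributes $o(1)$ to $\mathbb E\,s(\hat x)$. ∎
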